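# Adaptive Bayesian Estimation of the Discrepancy: The Role of the Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ratio between a sampling density on $[0,1]^d$ and its Kullback–Leibler projection on a regular parametric family. The parameter is updated with the parametric likelihood, and the ratio with a Gaussian process that is passed through a monotone link and normalized. For processes of Matérn type, every continuous strictly increasing link gives $L_1$ consistency at continuous ratios. The rate, however, depends on the link. For smooth links and positive, nonconstant Hölder ratios we give a formula for it, outside one critical smoothness, and show that it is sharp for the logistic, probit and Cauchy links. Our main result is that, with the log–log link, a fixed process without hyperparameters adapts to both the smoothness $\beta$ and the size $R\le R_0$ of the log ratio. If the process has regularity $\alpha\ge\beta$, the rate is $R^{d/(2\beta+d)}n^{-\beta/(2\beta+d)}+n^{-1/2}\log n$, whose first term is minimax for $R\ge n^{-1/2}$. A single infinitely smooth process attains this rate for all $\beta>0$, up to a factor that diverges as slowly as desired.

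**Keywords:** Adaptation, Bayesian nonparametrics, Contraction rate, Gaussian process, Link function, Misspecified model

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f_0$ on $I=[0,1]^d$, and let $\{f_\theta:\theta\in\Theta\}$ be a parametric family that need not contain $f_0$. Write $\theta_0$ for the minimizer of the Kullback–Leibler divergence from $f_0$. The correction function $C_0=f_0/f_{\theta_0}$ shows where, and by how much, the family fails. De Blasi and Walker (2013) estimate it through the model

$$f_{\theta,W}(x)=f_\theta(x)\,C(x;\theta,W),\qquad C(x;\theta,W)=\frac{W(x)}{\int_I f_\theta W},\qquad W=\Psi(Z).\tag{1}$$

Here $Z$ is a centred Gaussian process, and the link $\Psi$ is a distribution function with density $\psi$; see also Adams et al. (2009). They learn $\theta$ from the parametric likelihood alone and prove consistency at $C_0$ when $\psi/\Psi$ is bounded. They give no rate. They expect the choice of link to be immaterial, and a hyperparameter to be needed when the smoothness is unknown.

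A parametric start is useful if it makes estimation easier when the family is nearly right (Hjort and Glad, 1995). Suppose that $\log C_0$ has Hölder norm of order $\beta$ at most $R$, where $R\ge n^{-1/2}$. The best possible $L_1$ error is then of order

$$R^{d/(2\beta+d)}\,n^{-\beta/(2\beta+d)}.\tag{2}$$

This runs from the parametric rate to the usual nonparametric one as $R$ grows. One would like to attain it knowing neither $R$ nor $\beta$.

Existing theory suggests that a fixed Gaussian process cannot do this. With the exponential link, a process of regularity $\alpha$ gives the minimax rate when $\beta=\alpha$ and slower rates otherwise (van der Vaart and van Zanten, 2008a; Castillo, 2008). Adaptation to $\beta$ has been obtained with hierarchical priors (van der Vaart and van Zanten, 2009; Gao and Zhou, 2016), with a random or estimated scale (Szabó et al., 2013; Rousseau and Szabó, 2017), and with heavy tails (Agapiou and Castillo, 2024; Agapiou et al., 2026). As for $R$, Wu et al. (2024) place an atom on the parametric family. They treat a correct model and a fixed incorrect one, and discuss the intermediate range heuristically.

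We show that model (1) needs none of these devices. Its normalization leaves the overall level $u$ of $Z$ unidentified. Near that level, $\log\Psi$ multiplies the fluctuations of $Z$ by $a(u)=\psi(u)/\Psi(u)$. The level therefore acts as a scale hyperparameter, and the tails of the link determine its prior. Under the regularity conditions A1)–A3) on the family, this has three consequences.

First, for Matérn-type processes and continuous $C_0$, the link has no bearing on consistency (Theorem 1).

Second, for these processes, smooth links and $\log C_0$ Hölder and not identically zero, the link determines the rate (Theorem 2, which excludes $\beta=\alpha+d/2$). The rate is $n^{-\beta/(2\beta+d)}$ on the following ranges.

| Link | Range of $\beta>0$ |
|---|---|
| logistic, Laplace | $\beta=\alpha$ |
| probit | $\alpha-d/2\le\beta\le\alpha$ |
| Cauchy, Student | $\alpha\le\beta<\alpha+d/2$ |
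| log–log, $\Psi(u)=\exp(-e^{-u})$ | $\beta\le\alpha$ |

For the first three rows we prove matching lower bounds, under a second order condition on the family. These show that the rate is polynomially slower outside the range.

Third, the log–log link attains (2), plus $n^{-1/2}\log n$, for all bounded $R$ and all $\beta\le\alpha$ at once (Theorem 3). An infinitely smooth process removes the restriction on $\beta$, at the cost of an arbitrarily slowly diverging factor.

Two ideas are borrowed. Excessive scales are eliminated by combining tests with upper bounds on small ball probabilities, as in Rousseau and Szabó (2017). Coefficients that decay faster than any power are used for adaptation, with heavy-tailed laws, by Agapiou and Castillo (2024).

Section 2 describes the update, and Section 3 the Gaussian process. Section 4 states and proves the results. Section 5 discusses their scope.

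## 2 Posterior Updating

Let $\pi$ be the prior for $\theta$ and $\Pi$ the law of $Z$ on $\mathcal C(I)$. The update of De Blasi and Walker (2013) is modular in the sense of Liu et al. (2009). It is $\Pi_n(d\theta,dz)=\pi(d\theta\mid X)\,\Pi(dz\mid\theta,X)$, where

$$\pi(d\theta\mid X)\propto\prod_{i=1}^n f_\theta(X_i)\,\pi(d\theta),\qquad \Pi(dz\mid\theta,X)\propto\prod_{i=1}^n C(X_i;\theta,\Psi(z))\,\Pi(dz).$$

The link is always a continuous, strictly increasing map of $\mathbb R$ onto $(0,1)$. Let $F_0$ be the law with density $f_0$; we also write $F_0$ and $F_0^n$ for expectations. We assume the following.

A1) $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior, and $\pi$ has a density bounded away from zero.

A2) $\sup_\theta\|\log f_\theta\|_\infty<\infty$ and $\|\log(f_\theta/f_{\theta'})\|_\infty\lesssim\|\theta-\theta'\|$.

A3) $F_0\log(f_{\theta_0}/f_\theta)\ge c_0\|\theta-\theta_0\|^2$ for all $\theta$ and a fixed $c_0>0$.

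No smoothness of $f_\theta$ in $x$ is required. The next condition is used only for lower bounds.

A4) For some $\theta_*$ and some bounded $\dot\ell:I\to\mathbb R^k$, we have $\|\log(f_\theta/f_{\theta_*})-(\theta-\theta_*)^T\dot\ell\|_\infty\lesssim\|\theta-\theta_*\|^2$ and $\int f_{\theta_*}\log(f_{\theta_*}/f_\theta)\ge2c_0\|\theta-\theta_*\|^2$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $n$. The density $f_0$ may vary with $n$ within the stated bounds, so the conclusions are uniform over those bounds. Posterior probabilities converge in $F_0^n$-mean.

Lebesgue measure is written $|\cdot|$. The measure with density $f_{\theta_0}$ is $\mu$, and $\|\cdot\|_\mu$ is the $L_1(\mu)$ norm, which is equivalent to $\|\cdot\|_1$. We abbreviate $C(\cdot\,;\theta,W)$ to $C$.

The *level* $u(z)$ of $z\in\mathcal C(I)$ and the function $C_z$ are defined by

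$$\Psi(u(z))=\int\Psi(z)\,d\mu,\qquad C_z=\frac{\Psi(z)}{\Psi(u(z))}.$$

Note that $|u(z)|\le\|z\|_\infty$. Put $r_n=n^{-1/2}(\log n)^{3/4}$ and $U_n=\{\theta:\|\theta-\theta_0\|\le r_n\}$. By A2),

$$C(\cdot\,;\theta,\Psi(z))=C_z\,(1+O(r_n))\qquad\text{for }\theta\in U_n\text{ and all }z.\tag{3}$$

All our rates are of larger order than $r_n$, so it will suffice to study $C_z$.

Fix a sequence $m_n\ge\log^2n$ and let $\epsilon_n=\sqrt{m_n/n}$. A nonrandom set $E\subset\mathcal C(I)$, depending on $n$, is called *negligible* if

$$\sup_{\theta\in U_n}F_0^n\,\Pi(E\mid\theta,X)\le e^{-m_n+o(m_n)}.$$

A union of $e^{o(m_n)}$ sets that satisfy this bound uniformly is again negligible.

Let $L_\theta=\int\prod_i(f_{\theta,\Psi(z)}/f_0)(X_i)\,\Pi(dz)$. We shall need a constant $A$ such that

$$\sup_{\theta\in U_n}F_0^n\{L_\theta<e^{-Am_n}\}\le e^{-m_n},\tag{4}$$

and we then set $N_0=(A+1)m_n$. The next lemma adapts standard arguments of Ghosal et al. (2000).

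**Lemma 1.** *Assume A1)–A3).*

*(i) $\pi(U_n\mid X)\to1$, and $\Pi_n(E)\to0$ for every negligible $E$.*

*(ii) Condition (4) holds if $C_0>0$, $\epsilon_n\to0$ and, for some constant $A'$,*
$$\Pi\{\|\log C_Z-\log C_0\|_\infty\le A'\epsilon_n\}\ge e^{-A'm_n}.\tag{5}$$

*(iii) Under (4), $E$ is negligible if $\Pi(E)\le e^{-N_0}$. It is also negligible if there are $N\ge N_0$ and a family of at most $e^N$ sets $D\subset I$ such that each $z\in E$ satisfies $\int_D(C_0-C_z)\,d\mu\ge3\sqrt{N/n}$ for one of them.*

*Proof.* (i) Take a $1/n$-net of $\Theta$ with $O(n^k)$ points, and a net point $\theta$ with $\|\theta-\theta_0\|\ge r_n/2$. By A2), A3) and Hoeffding's inequality,
$$\sum_i\log(f_\theta/f_{\theta_0})(X_i)\le-c_0n\|\theta-\theta_0\|^2/2$$
except with probability $\exp\{-c(\log n)^{3/2}\}$. Moving $\theta$ by $1/n$ changes the sum by $O(1)$. Hence, with probability tending to one, the likelihood ratio is $O(\exp\{-c'(\log n)^{3/2}\})$ outside $U_n$. It is bounded below on the $1/n$-ball around $\theta_0$, whose prior mass is $\gtrsim n^{-k}$. This proves the first claim.

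If $\|\theta-\theta'\|\le1/n$, then A2) gives $\Pi(E\mid\theta,X)\lesssim\Pi(E\mid\theta',X)$. Summing over a $1/n$-net of $U_n$ proves the second claim.

(ii) Let $Y$ be the prior average of $\log(f_{\theta,\Psi(z)}/f_0)$ over the event in (5). These log ratios are uniformly $O(\epsilon_n)$, so the corresponding Kullback–Leibler divergences are $O(\epsilon_n^2)$. Thus $\|Y\|_\infty\lesssim\epsilon_n$ and $-F_0Y\lesssim\epsilon_n^2$. Jensen's inequality gives $\log L_\theta\ge-A'm_n+\sum_iY(X_i)$, and Hoeffding's inequality gives (4).

(iii) The first claim follows from (4) and Fubini's theorem. For the second, reject $f_0$ if the empirical frequency of some $D$ is below $F_0(D)-\sqrt{N/n}$. The type I error is at most $e^Ne^{-2N}$. By (3), the type II error at $f_{\theta,\Psi(z)}$ is at most $e^{-2N}$ for $\theta\in U_n$ and $z\in E$. The expected posterior mass of $E$ is therefore at most $e^{-m_n}+e^{-N}+e^{Am_n-2N}$. □

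## 3 The Gaussian Process Prior

Let $\alpha:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\alpha(r)\lesssim\log(1+r)$. Put

$$\sigma(K)=\exp\Big\{-\int_1^K\frac{\alpha(r)}r\,dr\Big\},\qquad \Lambda=\Lambda_n=1+\alpha(n).$$

For $\nu\in\mathbb Z^d$ write $\langle\nu\rangle=\max(1,|\nu|_\infty)$, and consider the covariance

$$\Gamma^*(x,y)=\sum_{\nu\in\mathbb Z^d}\sigma(\langle\nu\rangle)^2\langle\nu\rangle^{-d}\cos\{\pi\nu^T(x-y)\},$$

which has period 2 in each coordinate.

A5) $Z$ is centred, Gaussian and continuous on $I$. Its covariance $\Gamma$ satisfies $c\,\Gamma^*\le\Gamma\le c^{-1}\Gamma^*$ on $I$ for some $c>0$, in the order of positive definite kernels.

Let $\mathbb H$ be the reproducing kernel Hilbert space of $Z$. If $\alpha$ is constant, then $\sigma(K)=K^{-\alpha}$ and $\Lambda$ is constant. In that case A5) says that $\mathbb H$ is the Sobolev space $H^s(I)$, where
$$s=\alpha+d/2.$$
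We call this the *Matérn case*. It includes Matérn processes and Brownian motion with a Gaussian starting point. If $\alpha(r)\to\infty$, the paths are infinitely smooth. In general,

$$\sigma(K')/\sigma(K)\le(K/K')^{\alpha(1)}\quad(K'\ge K),\qquad\sigma(n)\ge n^{1-\Lambda}.\tag{6}$$

We write $\|\cdot\|_\beta$ for the norm of the Hölder–Zygmund space $B^\beta_{\infty,\infty}(I)$, scaled to dominate $\|\cdot\|_\infty$. The *composition bound* says that $\|F(g)\|_\beta\lesssim\|g\|_\beta$ when $F$ is smooth, $F(0)=0$ and $\|g\|_\beta\lesssim1$. The constant involves finitely many derivatives of $F$ near the range of $g$ (Bahouri et al., 2011, Theorem 2.87).

**Lemma 2.** *Assume A5), and let $1\le K\le n$.*

*(i) $\Pi\{\|Z-h\|_\infty\le\sigma(K)\}\ge\exp\{-O(\Lambda K^d+\|h\|_{\mathbb H}^2)\}$ for $h\in\mathbb H$.*

*(ii) There is a set $S_K=\{h+e:\|h\|_{\mathbb H}\le A'\sqrt{\Lambda K^d},\ \|e\|_\infty\le\sigma(K)\}$, with $A'$ constant, such that $\Pi(S_K^c)\le e^{-K^d}$. It is covered by $e^{O(\Lambda K^d)}$ uniform balls of radius $3\sigma(K)$.*

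*(iii) For each $\omega\in(0,1)$ there is $\kappa>0$ such that, for all integers $J\ge1$ and all measurable $g$,*
$$\Pi\big\{\,|\{x:|Z(x)-g(x)|\le\kappa\sigma(J)\}|\ge\omega\,\big\}\le e^{-J^d}.$$

*(iv) If $\beta<\sup_r\alpha(r)+d/2$, then every $g$ with $\|g\|_\beta<\infty$ has an approximation $h\in\mathbb H$ with*
$$\|h-g\|_\infty\lesssim\|g\|_\beta K^{-\beta},\qquad\|h\|_{\mathbb H}\lesssim\|g\|_\beta K^{d/2-\beta}/\sigma(K).$$

*Proof.* (i) Shifting the centre of a ball from $0$ to $h$ reduces its probability by a factor of at most $e^{\|h\|_{\mathbb H}^2/2}$ (van der Vaart and van Zanten, 2008b). By Anderson's inequality, it then suffices to treat $h=0$, covariance $\Gamma^*$ and radius $c\sigma(K)$.

Split the process into independent blocks $Z_j$ with frequencies $2^j\le\langle\nu\rangle<2^{j+1}$. The standard deviation of $Z_j(x)$ is $O(\sigma(2^j))$. By Bernstein's inequality for trigonometric polynomials, $\|Z_j\|_\infty$ is at most twice the maximum of $|Z_j|$ over a grid of $O(2^{jd})$ points.

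Let $j_0=\lceil\log_2K\rceil$, and require $|Z_j|\le c'\sigma(K)(1+|j-j_0|)^{-2}$ at every grid point, for every $j$. For a centred Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities (Šidák, 1967). Minus the logarithm of the probability of our requirement is therefore bounded by a multiple of
$$\sum_{j\le j_0}2^{jd}\Lambda(1+j_0-j)+\sum_{j>j_0}2^{jd}\exp\Big\{-c''\frac{4^{\alpha(1)(j-j_0)}}{(1+j-j_0)^4}\Big\}\lesssim\Lambda K^d.$$

(ii) Borell's inequality states that
$$\Pi(S_K)\ge\Phi\big(\Phi^{-1}(\Pi\{\|Z\|_\infty\le\sigma(K)\})+A'\sqrt{\Lambda K^d}\big),$$
where $\Phi$ is the standard normal distribution function. With (i), this gives the first claim for large $A'$.

For the second, use the packing argument of Kuelbs and Li (1993). Points of the $\mathbb H$-ball that are more than $2\sigma(K)$ apart are centres of disjoint uniform balls of radius $\sigma(K)$. By (i), each of these has probability $e^{-O(\Lambda K^d)}$, which bounds their number.

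(iii) On a grid of spacing $1/J$ in the torus of period 2, the matrix of $\Gamma^*$ is circulant. Each residue class modulo $2J$ contains a frequency with $|\nu|_\infty\le J$, so every eigenvalue is at least $\sigma(J)^2$. Hence the values of $Z$ at any $l$ points of such a grid in $I$ have a joint density bounded by $\{A''/\sigma(J)\}^l$.

Shift the grid uniformly at random. On the event in question, the fraction of its $J^d$ points in $I$ with $|Z-g|\le\kappa\sigma(J)$ has mean at least $\omega$. This fraction is therefore at least $\omega/2$ for a proportion $\omega/2$ of the shifts. By Fubini's theorem, the probability of the event is at most
$$(2/\omega)\,2^{J^d}(2A''\kappa)^{\omega J^d/2},$$
which is at most $e^{-J^d}$ for small $\kappa$.

(iv) Extend $g$ to the torus, and let $h$ be the sum of its Littlewood–Paley blocks with frequencies at most $K$. A block with frequencies at most $2^j$ has uniform norm $O(\|g\|_\beta2^{-j\beta})$, and so has $\mathbb H$-norm $O(\|g\|_\beta2^{j(d/2-\beta)}/\sigma(2^j))$. The first bounds decrease geometrically, and the second eventually increase geometrically. Summing gives the claim. □

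In the Matérn case, rescaling the packing bound in (ii) shows that the unit ball of $\mathbb H$ is covered by

$$\exp\{O(1+\delta^{-d/s})\}\quad\text{uniform balls of radius }\delta.\tag{7}$$

## 4 Asymptotics

Throughout this section $m_n\ge\Lambda^2\log^2n$, so a union of $n^{O(\Lambda)}$ negligible sets is negligible. We put $J=\lceil N_0^{1/d}\rceil$. Then the events in Lemma 2(iii), and the sets $S_K^c$ for $J\le K\le n$, are negligible under (4).

We begin with consistency. A steep link can turn a small change in $z$ into a large change in $C_z$. But a monotone link does so, within a bounded range of $C_z$, only near a few values of $z(x)$, and the process spends little time near those values.

**Proposition 1.** *Assume A1)–A3), A5), (4), $\|C_0\|_\infty\lesssim1$ and $\Lambda m_n=o(n)$. For every link and every fixed $\varepsilon>0$, the set $\{z:\|C_z-C_0\|_\mu>6\varepsilon\}$ is negligible.*

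*Proof.* Let $l(x)=\lfloor C_0(x)/\varepsilon\rfloor$, which takes values in $\{0,\dots,P\}$ for a constant $P$. Choose $\omega$ so that sets of Lebesgue measure at most $(P+1)\omega$ have $F_0$-probability at most $\varepsilon$, and take $\kappa$ from Lemma 2(iii). By (6), there is a constant multiple $K\ge J$ of $J$ such that $\delta=\sigma(K)$ satisfies $6\delta\le\kappa\sigma(J)$.

The grid $\mathcal Y=\delta\mathbb Z\cap[-n,n]$ has $n^{O(\Lambda)}$ points. Outside a negligible set, $z\in S_K$ and
$$|\{x:|z(x)-y|\le6\delta\}|<\omega\qquad\text{for all }y\in\mathcal Y.$$

Fix such a $z$, and a centre $z_j$ of the cover of $S_K$ with $\|z-z_j\|_\infty\le3\delta$. Since $\Psi$ is increasing and $\|z\|_\infty=o(n)$, we have $\{C_z<\varepsilon l\}=\{z<y_l\}$ for some $y_l\in[1-n,n-1]$. Round $y_l$ down to $y_l'\in\mathcal Y$, and define
$$D_z=\{x:z(x)<y_{l(x)}\},\qquad D=\{x:z_j(x)+3\delta<y'_{l(x)}\}.$$
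Then $D\subset D_z$. On $D_z\setminus D$ we have $|z(x)-y'_{l(x)}|\le6\delta$, so $F_0(D_z\setminus D)\le\varepsilon$. Consequently
$$\int_D(C_0-C_z)\,d\mu\ge\int(\varepsilon l-C_z)_+\,d\mu-\varepsilon\ge\tfrac12\|C_z-C_0\|_\mu-2\varepsilon.$$

The right side exceeds $\varepsilon$ on the set in the statement. There are only $e^{O(\Lambda K^d)}n^{O(\Lambda)}=e^{o(n)}$ possible sets $D$, so Lemma 1(iii) applies. □

**Theorem 1.** *Assume A1)–A3), and A5) in the Matérn case. Let $f_0$ be fixed, with $C_0$ continuous and possibly vanishing. For every continuous, strictly increasing $\Psi$ onto $(0,1)$ and every $\varepsilon>0$,*
$$\Pi_n\{\|C-C_0\|_1>\varepsilon\}\to0.$$

*Proof.* For $\delta>0$ and small $c>0$, the function $w=\Psi^{-1}(c(C_0+\delta))$ is continuous, and $C_w\ge e^{-\delta}C_0$. The prior has full support, and $z\mapsto\log C_z$ is continuous for the uniform norm. Hence $\Pi\{C_Z\ge e^{-2\delta}C_0\}>0$.

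Choose $\delta_n\to0$ so slowly that $\delta_n\ge r_n$ and this probability is at least $e^{-n\delta_n}$. By (3), $L_\theta\ge e^{-O(n\delta_n)}$ almost surely for $\theta\in U_n$. Thus (4) holds with $m_n=n\delta_n$. Apply Proposition 1, Lemma 1(i) and (3). □

For rates we need a smooth link. Recall that $a=\psi/\Psi$.

A6) The density $\psi$ is bounded, continuous and positive. On $(-\infty,0]$ it is smooth and nondecreasing, and $|a^{(j)}|\lesssim a^{j+1}$ there for each $j\ge1$.

All the links in the table satisfy A6). Put $\bar a(y)=a(y\wedge0)$. Then $a\lesssim\bar a$ on $\mathbb R$, and $a\asymp\bar a$ on each half-line $(-\infty,y_0]$. The case $j=1$ of A6) gives

$$\Big|\frac1{\bar a(y)}-\frac1{\bar a(y')}\Big|\lesssim|y-y'|,\qquad\Big|\log\frac{\bar a(y)}{\bar a(y')}\Big|\lesssim\Big|\log\frac{\Psi(y)}{\Psi(y')}\Big|.\tag{8}$$

For the log–log and logistic links, $a=\rho(-\log\Psi)$, with $\rho(t)=t$ and $\rho(t)=1-e^{-t}$ respectively. Both links satisfy $\psi\le1-\Psi$, and $a(y)\asymp1-\Psi(y)\asymp e^{-y}$ for $y\ge0$.

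The next result shows that prior mass alone determines an upper bound on the rate. This does not follow from the usual entropy argument, because the prior gives too much weight to levels at which $C_Z$ is very rough.

**Proposition 2.** *Assume A1)–A3), A5), A6), $\|\log C_0\|_\infty\le R\lesssim1$, and (5) with $m_n\le n^{1-c}$ for some $c>0$. Suppose that one of the following holds:*

*(a) $\|C_0-1\|_\mu\gtrsim1$;*

*(b) $\Psi$ is the log–log or logistic link, and $R\,\sigma(m_n^{1/d})\lesssim\epsilon_n$.*

*Then, for a large constant $M'$, the set $\{z:\|C_z-C_0\|_\mu>M'\Lambda^{1/2+d/(4\alpha(1))}\epsilon_n\}$ is negligible.*

*Proof.* Put $\tau=\bar a$ in case (a) and $\tau=a$ in case (b). For a level $v$, let $K(v)$ be the smallest $K\ge1$ with
$$\tau(v)\sigma(K)\le\sqrt{K^d/n}.$$
Equality holds at $K(v)$ whenever $K(v)>1$. Cover $S_J$ by the $n^{O(\Lambda)}$ slices
$$E_v=\{z\in S_J:|u(z)-v|\le n^{-\Lambda}\},\qquad v\in n^{-\Lambda}\mathbb Z\cap[-n,n].$$
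All estimates below are uniform in $v$.

If $K(v)^d\le n$, then $\bar a(v)\lesssim n^{\Lambda-1}$ by (6). The first bound in (8) then gives $|\log\Psi(u(z))-\log\Psi(v)|\lesssim1/n$, and hence

$$\|C_z-\Psi(z)/\Psi(v)\|_\mu\lesssim1/n\qquad(z\in E_v).\tag{9}$$

*Step 1: tests.* We claim that there is a constant $M\ge1$ such that, if $K\ge K(v)\vee J$ and $K^d\le n$, then

$$\{z\in E_v:\|C_z-C_0\|_\mu>M\sqrt{\Lambda K^d/n}\}\quad\text{is negligible.}\tag{10}$$

Fix a constant $B>\|C_0\|_\infty$, and let $T_v(y)=\min\{\Psi(y)/\Psi(v),B\}$. This function is Lipschitz with constant $O(\bar a(v))$. Indeed, for $y\le v\wedge0$ its derivative is at most $\bar a(v)$, by the monotonicity of $\psi$. For larger $y$ below the truncation point, $|\log\Psi(y)-\log\Psi(v)|$ is bounded, and (8) applies. It follows that

$$\|T_v(z+\delta)-T_v(z)\|_\mu\lesssim\tau(v)\,\delta\qquad(z\in E_v,\ \delta>0),\tag{11}$$

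except possibly in case (b) with $v>0$. In that case $\Psi(y+\delta)-\Psi(y)\le\delta(1-\Psi(y))$. The left side of (11) is then $\lesssim\delta\{1-\Psi(u(z))\}\asymp\delta a(v)$, so (11) holds as well.

Discard $S_K^c$. For each centre $z_j$ of the cover of $S_K$, put $V_j=T_v(z_j+3\sigma(K))$ and $D_j=\{V_j<C_0\}$. If $z\in E_v$ lies in the $j$th ball, then
$$T_v(z)\le V_j\le T_v(z+6\sigma(K)),$$
and the truncation in $T_v(z)$ is inactive on $D_j$. By (9) and (11),
$$\int_{D_j}(C_0-C_z)\,d\mu\ge\int(C_0-V_j)_+\,d\mu-O(1/n)\ge\tfrac12\|C_z-C_0\|_\mu-O\big(\sqrt{K^d/n}\big).$$
Lemma 1(iii), with $N\asymp\Lambda K^d$, proves (10).

*Step 2: a large amplitude prevents a close fit.* Let $K(v)^d\le n$ and $1/n\le\zeta\le\gamma$, where $\gamma<1$ is a small constant. In case (b), suppose also that $t_v=-\log\Psi(v)\ge2R$ and $\zeta\le\gamma\tau(v)$. We claim that, for a large constant $A_1\ge1$,

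$$\tau(v)\sigma(J)\ge A_1\zeta\quad\Longrightarrow\quad\{z\in E_v:\|C_z-C_0\|_\mu\le\zeta\}\text{ is negligible.}\tag{12}$$

In case (a), there are constants $c_1,\omega>0$ such that $I'=\{C_0\le1-c_1\}$ has measure at least $2\omega$. In case (b), take $I'=I$ and $\omega=1/2$. In both cases $g_v=\Psi^{-1}(\Psi(v)C_0)$ is well defined on $I'$. For $z$ in the set in (12), Markov's inequality and (9) show that $y=z(x)$ satisfies

$$|\Psi(y)/\Psi(v)-C_0(x)|\le A''\zeta\tag{13}$$

for $x$ in a subset of $I'$ of measure at least $\omega$.

The solutions $y$ of (13) form an interval containing $g_v(x)$. On this interval $\Psi(y)/\Psi(v)\asymp1$, provided $\gamma$ is small. Moreover $a(y)\gtrsim\tau(v)$ there, for the following reasons.

- In case (a), $\Psi(y)\le1-c_1/2$. Hence $a(y)\asymp\bar a(y)\asymp\bar a(v)$ by (8).
- In case (b), $\tau(v)\le t_v$, so $-\log\Psi(y)\ge t_v-R-O(\zeta)\ge t_v/4$. Since $\rho$ is increasing and concave, $a(y)\ge a(v)/4$.

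The derivative of $\Psi(y)/\Psi(v)$ is thus $\gtrsim\tau(v)$ on the interval. So $|z-g_v|\lesssim\zeta/\tau(v)\le\sigma(J)/A_1$ on a set of measure at least $\omega$. Lemma 2(iii) proves (12).

*Step 3: rough slices are negligible.* Put $K_0=A_2\Lambda^{1/(2\alpha(1))}J$, with $A_2$ a large constant. We show that $E_v$ is negligible whenever $K(v)>K_0$. Let
$$\zeta=M\sqrt{\Lambda K(v)^d/n}=M\sqrt\Lambda\,\tau(v)\sigma(K(v)).$$

Suppose first that $\zeta\le\gamma$. By (6),
$$\tau(v)\sigma(J)\ge A_2^{\alpha(1)}\zeta/M\ge A_1\zeta.$$
In particular $\zeta/\tau(v)\le\sigma(J)\to0$. In case (b) we also have $t_v\ge2R$. Otherwise $\tau(v)\sigma(J)\le2R\sigma(J)\lesssim\sqrt{J^d/n}$, which would give $K(v)\lesssim J$. We may therefore apply (10) with $K=K(v)$, and also (12). Together they cover $E_v$.

Suppose now that $\zeta>\gamma$. Then $K(v)^d\gtrsim n/\Lambda$, whereas $J^d\lesssim n^{1-c}$ and $\Lambda\lesssim\log n$. By (6),
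$$\bar a(v)\sigma(J)\gtrsim\sqrt{K(v)^d/n}\;\{K(v)/J\}^{\alpha(1)}\to\infty.$$
By (6) and (8), $1/\bar a(u)=o(\sigma(J))$ for $u=u(z)$ and $z\in E_v$.

By Proposition 1 and Markov's inequality, we may assume that $|\log C_z|\lesssim1$ on a set of measure at least $1/2$. For $x$ in this set, (8) gives $\bar a(y)\asymp\bar a(u)\to\infty$ for all $y$ between $z(x)$ and $u$. These $y$ are therefore negative, and $a(y)=\bar a(y)$. It follows that $|z(x)-u|\lesssim1/\bar a(u)$. Hence $|z-v|=o(\sigma(J))$ on a set of measure at least $1/2$, and Lemma 2(iii) applies again.

Only the slices with $K(v)\le K_0$ remain. Applying (10) to them with $K=K_0$ completes the proof. □

The lower bounds require perturbations that leave $\theta_0$ unchanged. Under A4), fix a $(k+2)$-dimensional space of smooth functions with compact support in $(0,1)^d$. For each dyadic cube $Q$, choose an element of unit norm whose rescaled copy $b_Q$ on $Q$ satisfies
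$$\int b_Qf_{\theta_*}=0,\qquad\int b_Q\,\dot\ell\,f_{\theta_*}=0.$$
This is possible because there are only $k+1$ constraints. We have $\|b_Q\|_1\asymp|Q|$.

Let $G$ be a uniformly convergent linear combination of the $b_Q$, with $\|G\|_\infty$ small. By A4), the density $f_0=f_{\theta_*}(1+G)$ satisfies A3) with $\theta_0=\theta_*$, and its correction function is $C_0=1+G$.

We can now identify the rate in the Matérn case. Define $K_n(u)=\{n\,a(u)^2\}^{1/(2s)}$ and

$$\epsilon_n=\inf_{u\le0}\Big\{K_n(u)^{-\beta}+\sqrt{\frac{K_n(u)^d}n}+\frac{|u|}{\sqrt n}\Big\}.\tag{14}$$

The three terms are a bias, a standard deviation, and the prior cost of reaching level $u$.

**Theorem 2.** *Assume A1), A2), A6), and A5) in the Matérn case. Let $\beta>0$ with $\beta\ne s$, and let $\epsilon_n$ be given by (14).*

*(i) If $f_0$ satisfies A3), $\|\log C_0\|_\beta\lesssim1$ and $\|C_0-1\|_1\gtrsim1$, then $\Pi_n\{\|C-C_0\|_1>M\epsilon_n\}\to0$ for large $M$.*

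*(ii) Suppose also that $a(2u)\asymp a(u)$ for $u\le0$. If $\beta>s$, then every $f_0$ as in (i) satisfies*
$$\Pi_n\{\|C-C_0\|_1\le c\,\epsilon_n\}\to0$$
*for small $c>0$. If $\beta<s$ and A4) holds, the same is true for some $f_0$ as in (i) that does not depend on $n$.*

*Proof.* (i) We have $\epsilon_n\gtrsim n^{-\beta/(2\beta+d)}$, and taking $u=0$ shows that $\epsilon_n$ is polynomially small. So $m_n=n\epsilon_n^2$ is admissible in Proposition 2(a), and it remains to verify (5).

Choose $u$ attaining (14) within a factor of 2. Put $K=K_n(u)$, $\tau=a(u)$, $t=-\log\Psi(u)$ and $g=\log C_0$, and let $R$ be a constant bound for $\|g\|_\beta$.

The function $q(t')=\Psi^{-1}(e^{-t'})$ satisfies $q'=-1/a(q)$. By A6) and induction, $|q^{(j)}|\lesssim|q'|$ wherever $q\le0$. By (8), $|q'|\asymp1/\tau$ on $[t,t+4R]$. The function $w=q(t+2R-g)$ therefore satisfies
$$C_w=C_0,\qquad\bar a(w)\asymp\tau,\qquad\|w-u\|_\beta\lesssim1/\tau,$$
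the last by the composition bound.

If $\beta<s$, approximate $w-u$ by $h$ as in Lemma 2(iv). Then $\|h\|_{\mathbb H}\lesssim K^{s-\beta}/\tau=\sqrt nK^{-\beta}$. If $\beta>s$, take $h=w-u$. Then $\|h\|_{\mathbb H}\lesssim1/\tau\lesssim1+|u|$ by (8).

In both cases $\|u+h\|_{\mathbb H}^2+K^d\lesssim m_n$. By Lemma 2(i), with prior probability $e^{-O(m_n)}$,
$$\|Z-w\|_\infty\lesssim K^{-\beta}/\tau+K^{-\alpha}\lesssim\epsilon_n/\tau.$$
By (8), $a\lesssim\tau$ within this distance of $w(x)$. Thus $\|\log\Psi(Z)-\log\Psi(w)\|_\infty\lesssim\epsilon_n$, and normalizing gives (5).

(ii) Put $\zeta=c\epsilon_n$. The implied constants below do not depend on $c$. By the proof of Proposition 2, we need only consider nonempty slices $E_v$ with $K(v)\le K_0$ and

$$\tau(v)J^{-\alpha}<A_1\zeta.\tag{15}$$

These slices have $|v|\lesssim\sqrt{m_n}$. By (8), $K(v)=K_n(v\wedge0)$ for large $n$, and

$$K(v)^{-s}=\frac1{\sqrt n\,\tau(v)}\lesssim\frac{1+|v|}{\sqrt n}\lesssim\epsilon_n.\tag{16}$$

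Take $u=2^{-i}(v\wedge0)$, with the constant $i$ so large that $|u|/\sqrt n\le\epsilon_n/2$. Then (14) and the doubling condition on $a$ give
$$K(v)^{-\beta}+\sqrt{K(v)^d/n}\gtrsim\epsilon_n.$$
On the other hand, (15) gives $\sqrt{K(v)^d/n}\lesssim c^{d/(2s)}\epsilon_n$. For small $c$ we conclude that

$$K(v)^{-\beta}\gtrsim\epsilon_n.\tag{17}$$

If $\beta>s$, this contradicts (16) for large $n$. No slice remains, and the claim follows.

Now let $\beta<s$. Let $Q_0=[0,1/2]^d$, and let $\mathcal Q_j$ be the collection of dyadic cubes of side $2^{-j}$ in $[1/2,1]^d$. With independent fair signs $\varsigma_Q$ and a small constant $c_2$, take
$$C_0=1+c_2\Big(b_{Q_0}+\sum_{j\ge1}2^{-j\beta}\sum_{Q\in\mathcal Q_j}\varsigma_Qb_Q\Big).$$
The assumptions of (i) hold uniformly in the signs, with $\theta_0=\theta_*$. The constants and the slices can therefore be chosen independently of the signs.

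For any fixed integrable $F$ and small $\delta$,

$$\Pr\{\|C_0-F\|_\mu\le\delta\}\le\exp(-c_3\delta^{-d/\beta}).\tag{18}$$

To see this, choose $j$ so that $2^{-j\beta}$ is a large constant multiple of $\delta$, and condition on the signs at all other scales. On each $Q\in\mathcal Q_j$, at least one of the two signs produces an error $\gtrsim2^{-j\beta}|Q|$. The event in (18) requires that fewer than a quarter of the cubes receive such a sign. Hoeffding's inequality gives (18).

Put $K_1=A_1^{1/\alpha}J$ and discard $S_{K_1}^c$. By (15), $\sigma(K_1)\le\zeta/\tau(v)$. By (7) and (17), $S_{K_1}$ can be covered by uniform balls of radius $2\zeta/\tau(v)$, with centres $z_j$, whose number has logarithm
$$\lesssim1+\big(\tau(v)\sqrt{m_n}/\zeta\big)^{d/s}=1+c^{-d/s}K(v)^d\lesssim c^{-d/s}\epsilon_n^{-d/\beta}.$$

Suppose that some $z\in E_v\cap S_{K_1}$ has $\|C_z-C_0\|_\mu\le\zeta$. By (9) and the Lipschitz bound for $T_v$, we then have $\|T_v(z_j)-C_0\|_\mu\lesssim\zeta$ for some $j$. By (18), the probability that this occurs for any remaining $v$ and any $j$ is at most
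$$n^{O(1)}\exp\big\{\big(O(c^{-d/s})-c_4c^{-d/\beta}\big)\,\epsilon_n^{-d/\beta}\big\}.$$
Since $\beta<s$, this is summable in $n$ for small $c$. By the Borel–Cantelli lemma, almost every choice of signs has the required property. □

**Remark 1.** Suppose that $a(u)\asymp(1+|u|)^{p-1}$ for $u\le0$, with $p\ge0$. Then the doubling condition holds. The Cauchy and Student links have $p=0$, the logistic and Laplace links have $p=1$, and the probit link has $p=2$.

Let $\beta^-$ and $\beta^+$ be the smaller and the larger of $\alpha$ and $\alpha+d(1-p)/2$. Minimizing (14) gives
$$\epsilon_n\asymp\begin{cases}n^{-\beta/(2\beta+d)},&\beta^-\le\beta\le\beta^+,\\ n^{-\beta^+/(2\beta^++d)},&\beta>\beta^+,\\ n^{-\beta/(2s)},&\beta<\beta^-,\ p\le1,\\ n^{-p\beta/\{2s+2(p-1)\beta\}},&\beta<\beta^-,\ p\ge1.\end{cases}$$
Indeed, the first line requires a level with $a(u)\asymp K^{\alpha-\beta}$ and $|u|\lesssim K^{d/2}$, where $K=n^{1/(2\beta+d)}$. Outside that range, the optimum is at $u=0$ or where $|u|/\sqrt n$ meets the larger of the other two terms. Among these links, the range of adaptation reduces to a point exactly when $p=1$, which is the case of the logistic link used by De Blasi and Walker (2013).

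Our main result lets the discrepancy be arbitrarily small. Let $\mathcal F(\beta,R)$ be the set of densities that satisfy A3) and $\|\log C_0\|_\beta\le R$, and put
$$\eta_n(\beta,R)=R^{d/(2\beta+d)}n^{-\beta/(2\beta+d)}+n^{-1/2}\log n.$$

**Theorem 3.** *Assume A1), A2) and A5). Let $R_0>0$, and let $\beta>0$ satisfy $\beta\le\alpha(r)$ for some $r$. Put $b=3/2+d/(4\alpha(1))$.*

*(i) With the log–log link, for large $M$,*
$$\sup_{0\le R\le R_0}\ \sup_{f_0\in\mathcal F(\beta,R)}F_0^n\,\Pi_n\big\{\|C-C_0\|_1>M\Lambda_n^{b}\,\eta_n(\beta,R)\big\}\to0.$$

*(ii) With the logistic link, in the Matérn case, the same holds with the supremum restricted to $R\le R_0n^{-(\alpha-\beta)/(2\alpha+d)}$.*

*(iii) Under A4), for $n^{-1/2}\le R\le R_0$, every estimator $\hat C$ satisfies*
$$\sup_{f_0\in\mathcal F(\beta,R)}F_0^n\|\hat C-C_0\|_1\gtrsim R^{d/(2\beta+d)}n^{-\beta/(2\beta+d)}.$$

In the Matérn case $\Lambda_n$ is constant, so (i) gives the rate $\eta_n$ for every $\beta\le\alpha$. Given any $\ell_n\to\infty$, one can instead choose $\alpha(r)\to\infty$ so slowly that $\Lambda_n^b=o(\ell_n)$. That one process gives the rate $\ell_n\eta_n$ for every $\beta>0$.

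*Proof.* For (i) and (ii), we may replace $R$ by $R\vee n^{-1/2}$, which changes $\eta_n$ by a bounded factor. Put
$$K=(nR^2)^{1/(2\beta+d)},\qquad m_n=\Lambda^2(K^d+\log^2n).$$
Then $RK^{-\beta}=\sqrt{K^d/n}$ and $\epsilon_n\asymp\Lambda\eta_n$.

Since $\alpha(r)\ge\beta$ for large $r$, we have $\sigma(K)\lesssim K^{-\beta}$. Therefore $R\sigma(m_n^{1/d})\le R\sigma(K)\lesssim\epsilon_n$. By Proposition 2(b), it suffices to verify (5).

Let $t=A_3RK^{-\beta}/\sigma(K)$, with the constant $A_3$ so large that $t\ge2R$. In part (ii), $t\asymp K^s/\sqrt n$, and the restriction on $R$ makes this bounded.

Let $q(t)=\Psi^{-1}(e^{-t})$. This equals $-\log t$ in part (i) and $-\log(e^t-1)$ in part (ii). In both cases $|q(t)|\lesssim\Lambda\log n$. Also, the function $y\mapsto q(t(1-y))-q(t)$ has derivatives of each order bounded on $[-3/4,3/4]$, uniformly in the permitted values of $t$.

Put $w=q(t-\log C_0)$. Then $C_w=C_0$, and the composition bound gives $\|w-q(t)\|_\beta\lesssim R/t$. By Lemma 2(iv) there is $h\in\mathbb H$ with
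$$\|q(t)+h-w\|_\infty\lesssim\frac{RK^{-\beta}}t\asymp\sigma(K),\qquad\|h\|_{\mathbb H}\lesssim K^{d/2}.$$
By Lemma 2(i), $\|Z-w\|_\infty\lesssim\sigma(K)$ with prior probability at least
$$\exp\{-O(\Lambda K^d+\Lambda^2\log^2n)\}\ge e^{-O(m_n)}.$$

For both links $a(y)\le e^{-y}$, and $e^{-w}\lesssim t$. Hence $a\lesssim t$ within any bounded distance of $w(x)$. On the event above,
$$\|\log\Psi(Z)-\log\Psi(w)\|_\infty\lesssim t\,\sigma(K)\asymp RK^{-\beta}\le\epsilon_n.$$
Normalizing gives (5), which proves (i) and (ii).

For (iii), choose $2^j\asymp K$, and consider
$$C_0=1+cR\,2^{-j\beta}\sum_Q\varsigma_Qb_Q,$$
where the sum runs over all dyadic cubes of side $2^{-j}$. For small $c$, the densities $f_{\theta_*}C_0$ belong to $\mathcal F(\beta,R)$. Changing one sign changes $C_0$ by an amount of order $RK^{-\beta-d}$ in $L_1$, on that cube only. It changes the density by a squared Hellinger distance $\lesssim R^2K^{-2\beta-d}=1/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a minimax risk $\gtrsim K^d\cdot RK^{-\beta-d}=RK^{-\beta}$. □

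**Remark 2.** The first term of $\eta_n$ dominates when $R\ge n^{-1/2}(\log n)^{(2\beta+d)/d}$. From there up to $R_0$, part (i) is minimax without any logarithmic loss in the Matérn case. If the parametric model is correct, the rate is $n^{-1/2}\log n$, even with the logistic link, although the prior puts no atom on the model.

The upper bounds also apply to the divergence $\int f_{\theta_0}\,g(C_0)$, estimated by $\int f_\theta\,g(C)$, whenever $g$ is Lipschitz. This includes the total variation discrepancy.

## 5 Conclusions

The unidentified level in model (1) acts as a scale parameter that the posterior tunes. For Matérn-type processes, the link is immaterial for consistency, as De Blasi and Walker (2013) expected, but it determines the rate. With the log–log link, their update adapts to both the size and the smoothness of the discrepancy.

The rates are in $L_1$ and require $C_0$ to be bounded away from zero. They do not cover the Kullback–Leibler discrepancy or the coverage of credible sets. We have not shown that the term $n^{-1/2}\log n$, or the factor $\Lambda_n^b$, is necessary.

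Finally, the theorems concern the distribution $\Pi_n$ itself, and not a particular sampler. In the negative binomial augmentation of De Blasi and Walker (2013), the number of latent points at level $u$ has mean about $n\{1-\Psi(u)\}/\Psi(u)$. The low levels that adapt to rough discrepancies therefore call for a different treatment of the normalizing constant.
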